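\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\flag}{|x\rangle\!\langle x|}
\allowdisplaybreaks

\begin{document}

\title{A short proof that the Rains relative entropy is a selective entanglement monotone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eisert and Wilde showed that the Rains relative entropy of a finite-dimensional bipartite state cannot increase on average under selective operations that completely preserve the positivity of the partial transpose. Their theorem covers every relative entropy that obeys data processing and a direct-sum inequality. We give a simpler proof under the same two hypotheses. The idea is to normalize each branch of the reference operator by the trace norm of its partial transpose, in place of its trace. Every branch is then a feasible reference, and the branch weights sum to at most one. The logarithmic negativity term, which occupies most of the original proof, vanishes both before and after the operation, and the theorem follows from one chain of three inequalities. The same argument proves the recent multipartite extension of the theorem.
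\end{abstract}

\section{Introduction}

A local measurement can leave two distant parties with more entanglement than they started with, if they are lucky with its outcome. A measure of entanglement is called a \emph{selective monotone} if it registers no such gain on average \cite{VP98,Vidal00}. For the \emph{Rains relative entropy} \cite{R01}, a standard computable upper bound on distillable entanglement, this property was established only two decades after the quantity was introduced. Rains had proved monotonicity under channels that completely preserve the \emph{positivity of the partial transpose (PPT)} \cite{R01}, and Wang and Duan had obtained the selective property for the variant based on the max-relative entropy \cite{WD16}. Eisert and Wilde then proved it for every relative entropy obeying data processing and a direct-sum inequality \cite[Theorem~6]{EW22}.

The Rains relative entropy minimizes a sum of two terms: the relative entropy to a reference state, and the logarithmic negativity of that reference. The proof in ref.~\cite{EW22} follows both terms through the operation. The first is then averaged with the outcome probabilities of the actual state, whereas the known bound on the second involves those of the reference. Reconciling the two averages takes up most of the argument. The recent multipartite extension by Murray \emph{et al.}\ is proved along the same lines \cite[Theorem~4]{M26a}, \cite[Theorem~11]{M26b}.

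In this work, we show that this step can be removed. The direct-sum inequality allows the blocks of the reference to be normalized in any way, and we normalize them by the trace norm of their partial transposes. The second term is then zero in every branch, so there is nothing to reconcile. This gives the theorem of ref.~\cite{EW22}, in its finite-dimensional setting and under its two hypotheses, from the triangle inequality and the non-negativity of the classical relative entropy. As an application, we recover the multipartite theorem with no further calculation.

The ingredients have a long history. Absorbing the logarithmic term into the reference is due to Audenaert \emph{et al.}\ \cite{AdMVW02}; see also ref.~\cite[Lemma~3]{EW22}. Our bound on the weights is the usual estimate for the negativity \cite{E01,VW02,P05}, which ref.~\cite{EW22} also uses and which we prove in one line. The final chain of inequalities is that of Vedral and Plenio for the relative entropy of entanglement \cite{VP98}, used in a similar form in ref.~\cite{WW20}. Dividing an operator by a norm-like resource measure is familiar from the theory of gauge-based monotones \cite{Reg18}. What we add is the use of the branch norms as the \emph{weights} in the direct-sum inequality, which makes the argument of Vedral and Plenio apply directly.

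\section{Preliminaries}

This section fixes notation and states the hypotheses of the theorem. Throughout, Hilbert spaces are finite dimensional and alphabets are finite.

\subsection{States, channels, and relative entropies}

We write $\cL_+(\cH)$ for the positive semi-definite operators on $\cH$, and $\cS(\cH)$ for those of unit trace, the states. A channel is a completely positive, trace-preserving map. In a sum weighted by a probability distribution $p$, terms with $p(x)=0$ are omitted.

For a probability distribution $p$ and a non-negative function $q$, let $D(p\Vert q)\coloneqq\sum_x p(x)\log_2(p(x)/q(x))$, which is $+\infty$ if $q(x)=0<p(x)$ for some $x$. We use Gibbs' inequality,
\begin{equation}
\sum_x q(x)\leq1\quad\Rightarrow\quad D(p\Vert q)\geq0,
\label{eq:gibbs}
\end{equation}
which results from summing $p\ln(p/q)\geq p-q$ over the support of $p$.

Let $\bD(\omega\Vert\tau)\in\mathbb{R}\cup\{+\infty\}$ be defined for all $\cH$, $\omega\in\cS(\cH)$, and $\tau\in\cL_+(\cH)$. It obeys \emph{data processing} if
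\begin{equation}
\bD(\omega\Vert\tau)\geq\bD(\mathcal{N}(\omega)\Vert\mathcal{N}(\tau))
\label{eq:dp}
\end{equation}
for every channel $\mathcal{N}$. It obeys the \emph{direct-sum inequality} if
\begin{multline}
\bD\Bigl(\sum_x p(x)\flag\otimes\kappa_x\Bigm\Vert\sum_x q(x)\flag\otimes\lambda_x\Bigr)\\
\geq D(p\Vert q)+\sum_x p(x)\bD(\kappa_x\Vert\lambda_x)
\label{eq:ds}
\end{multline}
for every probability distribution $p$, non-negative function $q$, states $\kappa_x$, and positive semi-definite operators $\lambda_x$, where $\{|x\rangle\}_x$ is an orthonormal basis. These are the hypotheses of ref.~\cite[Theorem~6]{EW22}. There, as here, neither $q$ nor $\lambda_x$ has to be normalized.

\subsection{Rains relative entropies}

Let $\Gamma\coloneqq\operatorname{id}\otimes T$ be the transpose on the second factor of a bipartite space $\cH_{AB}$. This linear map is its own inverse and preserves both trace and Hermiticity. In particular,
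\begin{equation*}
\Vert\tau\Vert_\Gamma\coloneqq\Vert\Gamma(\tau)\Vert_1
\end{equation*}
is a norm, where $\Vert\cdot\Vert_1$ is the trace norm. The \emph{$\bD$-Rains relative entropy} of $\rho\in\cS(\cH_{AB})$ is \cite{R01,EW22}
\begin{equation}
\bR(\rho)\coloneqq\inf_{\sigma\in\cS(\cH_{AB})}\bigl(\bD(\rho\Vert\sigma)+\log_2\Vert\sigma\Vert_\Gamma\bigr).
\label{eq:rains}
\end{equation}
If $\bD$ obeys data processing, then $\bR\geq\bD(1\Vert1)>-\infty$, because the trace is a channel and $\Vert\sigma\Vert_\Gamma\geq1$. Averages of $\bR$ are thus well defined. Our reference operators will come from the set
\begin{equation*}
\cU(\cH_{AB})\coloneqq\{\tau\in\cL_+(\cH_{AB}):\Vert\tau\Vert_\Gamma=1\}.
\end{equation*}

\subsection{Selective PPT operations}

The following class contains every selective operation that can be implemented by local operations and classical communication \cite{R01,EW22}.

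\begin{definition}[Selective PPT operation]
\label{def:ppt}
A family $\{\cP_x\}_x$ of linear maps from operators on $\cH_{AB}$ to operators on $\cH_{A'B'}$ is a selective PPT operation if all $\cP_x$ and all
$\cP_x^\Gamma\coloneqq\Gamma\circ\cP_x\circ\Gamma$
are completely positive and $\sum_x\cP_x$ preserves the trace.
\end{definition}

Since $\Gamma$ preserves the trace, so does $\sum_x\cP_x^\Gamma$.

\section{Selective PPT monotonicity}

We can now state and prove the theorem of Eisert and Wilde.

\begin{theorem}[Selective monotonicity]
\label{thm:main}
Let $\bD$ obey data processing \eqref{eq:dp} and the direct-sum inequality \eqref{eq:ds}. For every $\rho\in\cS(\cH_{AB})$ and every selective PPT operation $\{\cP_x\}_x$,
\begin{equation*}
\bR(\rho)\geq\sum_{x:p(x)>0}p(x)\bR(\rho_x),
\end{equation*}
where $p(x)\coloneqq\Tr[\cP_x(\rho)]$ and $\rho_x\coloneqq\cP_x(\rho)/p(x)$.
\end{theorem}

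\begin{proof}
For a one-letter alphabet, \eqref{eq:ds} reads $\bD(\rho\Vert c\tau)\geq\bD(\rho\Vert\tau)-\log_2c$ for $c>0$. Replacing $(c,\tau)$ with $(1/c,c\tau)$ shows that equality holds. The objective function in \eqref{eq:rains} is therefore $\bD(\rho\Vert\tau)$ with $\tau=\sigma/\Vert\sigma\Vert_\Gamma$, and so, on every bipartite space,
\begin{equation}
\bR(\rho)=\inf_{\tau\in\cU}\bD(\rho\Vert\tau).
\label{eq:unit}
\end{equation}

Fix $\tau\in\cU(\cH_{AB})$ and write
\begin{equation}
\cP_x(\tau)=q(x)\tau_x,\qquad q(x)\coloneqq\Vert\cP_x(\tau)\Vert_\Gamma,
\label{eq:weights}
\end{equation}
with $\tau_x\in\cU(\cH_{A'B'})$. (If $q(x)=0$, take any $\tau_x\in\cU$; if $p(x)=0$, take any state $\rho_x$.) Let $Y_\pm$ be the positive and negative parts of $\Gamma(\tau)$. Then $\Gamma(\cP_x(\tau))=\cP_x^\Gamma(Y_+)-\cP_x^\Gamma(Y_-)$ is a difference of positive semi-definite operators, and the triangle inequality gives
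\begin{equation}
\sum_x q(x)\leq\sum_x\Tr[\cP_x^\Gamma(Y_++Y_-)]=\Vert\tau\Vert_\Gamma=1.
\label{eq:sum}
\end{equation}
With the channel $\cP\coloneqq\sum_x\flag\otimes\cP_x$, it follows that
\begin{align}
\bD(\rho\Vert\tau)&\geq\bD(\cP(\rho)\Vert\cP(\tau))\nonumber\\
&\geq D(p\Vert q)+\sum_x p(x)\bD(\rho_x\Vert\tau_x)\nonumber\\
&\geq\sum_x p(x)\bR(\rho_x).
\label{eq:chain}
\end{align}
The first two inequalities are the hypotheses, and the third uses \eqref{eq:gibbs} and \eqref{eq:unit}. Now take the infimum over $\tau$.
\end{proof}

\begin{remark}[Comparison with the original proof]
Eisert and Wilde name as their main obstacle that the branches of a reference, normalized by their traces, need not stay in the set $\{\tau\geq0:\Vert\tau\Vert_\Gamma\leq1\}$ \cite[Section~II-C]{EW22}. The cause is the normalization alone, for this happens even when the operation is the identity. A maximally entangled state $\Phi^d$ of Schmidt rank $d\geq2$ has $\Vert\Phi^d\Vert_\Gamma=d$, so $\Phi^d/d$ lies in the set and leaves it when divided by its trace. With \eqref{eq:weights}, each branch is feasible by construction.

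As a result, our proof ends as soon as the two hypotheses have been applied. That point is Eq.~(20) of ref.~\cite{EW22}. The original proof goes on, in its Eqs.~(21)--(23), to add the negativity term, change the measure inside the logarithm, apply Jensen's inequality, and cancel the resulting likelihood ratios against the classical relative entropy. Here only the sign of $D(p\Vert q)$ is needed, at the price of the rescaling that leads to \eqref{eq:unit}.
\end{remark}

The hypotheses are checked for specific relative entropies in the Appendix. This gives the first part of the next statement, which is ref.~\cite[Corollary~7]{EW22}. The second part is Plenio's theorem \cite{P05}, which turns out to be another instance of Theorem~\ref{thm:main}.

\begin{corollary}[Specific monotones]
\label{cor:examples}
The quantity $\bR$ is a selective PPT monotone when $\bD$ is the quantum relative entropy, the sandwiched R\'enyi relative entropy of order $\alpha>1$, or the Petz or geometric R\'enyi relative entropy of order $\alpha\in(1,2]$. The logarithmic negativity $\log_2\Vert\rho\Vert_\Gamma$ is a selective PPT monotone as well.
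\end{corollary}

\section{Multipartite Rains entanglement}

We close with an application to more than two parties. Let $m$ range over the bipartitions of a fixed set of parties, and let $\Gamma_m$ be the partial transpose for the bipartition $m$. Murray \emph{et al.}\ \cite{M26a,M26b} define
\begin{multline}
\bR_{\mathrm{mp}}(\rho)\coloneqq\inf\Bigl\{\bD\Bigl(\rho\Bigm\Vert\sum_m r_m\omega_m\Bigr)\\
+\log_2\sum_m r_m\Vert\Gamma_m(\omega_m)\Vert_1\Bigr\},
\label{eq:multi}
\end{multline}
with the infimum over probability distributions $(r_m)_m$ and tuples of states $(\omega_m)_m$. A \emph{selective multipartite PPT operation} is a family that satisfies Definition~\ref{def:ppt} for every $\Gamma_m$. The following result is ref.~\cite[Theorem~4]{M26a} and ref.~\cite[Theorem~11]{M26b}. Those works also assume the scaling rule $\bD(\rho\Vert c\tau)=\bD(\rho\Vert\tau)-\log_2c$, which we have seen to follow from \eqref{eq:ds}.

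\begin{theorem}[Multipartite selective monotonicity]
Let $\bD$ obey \eqref{eq:dp} and \eqref{eq:ds}. For every multipartite state $\rho$ and selective multipartite PPT operation $\{\cP_x\}_x$, with $p(x)$ and $\rho_x$ as in Theorem~\ref{thm:main},
\begin{equation*}
\bR_{\mathrm{mp}}(\rho)\geq\sum_{x:p(x)>0}p(x)\bR_{\mathrm{mp}}(\rho_x).
\end{equation*}
\end{theorem}

\begin{proof}
Call a tuple $(\tau^m)_m$ of positive semi-definite operators a \emph{unit tuple} if $\sum_m\Vert\Gamma_m(\tau^m)\Vert_1=1$. The unit tuples are exactly the normalized versions of the tuples $(r_m\omega_m)_m$ in \eqref{eq:multi}. By the scaling rule, $\bR_{\mathrm{mp}}(\rho)$ is thus the infimum of $\bD(\rho\Vert\sum_m\tau^m)$ over unit tuples.

Fix a unit tuple and set $q(x)\coloneqq\sum_m\Vert\Gamma_m(\cP_x(\tau^m))\Vert_1$. Then $\cP_x(\tau^m)=q(x)\tau_x^m$ for some unit tuple $(\tau_x^m)_m$. The estimate in \eqref{eq:sum}, applied for each $m$, gives $\sum_xq(x)\leq\sum_m\Vert\Gamma_m(\tau^m)\Vert_1=1$. Hence \eqref{eq:chain} holds with $\tau=\sum_m\tau^m$, $\tau_x=\sum_m\tau_x^m$, and $\bR_{\mathrm{mp}}$ in place of $\bR$. Now take the infimum over unit tuples.
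\end{proof}

To summarize, when a reference operator is measured by the norm that defines the Rains relative entropy, a selective PPT operation splits it into feasible references of total weight at most one. Given data processing and the direct-sum inequality, selective monotonicity then holds for the same reason as it does for the relative entropy of entanglement.

\appendices

\section{Proof of Corollary~\ref{cor:examples}}

We check the hypotheses of Theorem~\ref{thm:main} in each case. Nothing in this appendix is used in the proof of that theorem.

The four relative entropies in question equal $+\infty$ unless $\operatorname{supp}\omega\subseteq\operatorname{supp}\tau$. When this inclusion holds, the quantum relative entropy is $\Tr[\omega(\log_2\omega-\log_2\tau)]$. The R\'enyi relative entropies of order $\alpha>1$ are $\frac{1}{\alpha-1}\log_2Q(\omega\Vert\tau)$, where $Q(\omega\Vert\tau)$ is
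\begin{align*}
&\Tr\bigl[(\tau^{\frac{1-\alpha}{2\alpha}}\omega\tau^{\frac{1-\alpha}{2\alpha}})^\alpha\bigr]&&\text{(sandwiched)},\\
&\Tr[\omega^\alpha\tau^{1-\alpha}]&&\text{(Petz)},\\
&\Tr\bigl[\tau(\tau^{-1/2}\omega\tau^{-1/2})^\alpha\bigr]&&\text{(geometric)},
\end{align*}
with inverses taken on the support. Data processing \eqref{eq:dp} holds for the quantum relative entropy \cite{L75}, for the sandwiched quantity with $\alpha>1$ \cite{FL13}, and for the Petz \cite{Petz86} and geometric \cite{Mat13} quantities with $\alpha\in(1,2]$; see also ref.~\cite{KLW}.

For \eqref{eq:ds} we repeat the standard calculation \cite{WW20,EW22}. Let $\kappa$ and $\lambda$ be the two arguments on its left side, which we may assume to be finite. Then $q(x)>0$ and $\operatorname{supp}\kappa_x\subseteq\operatorname{supp}\lambda_x$ whenever $p(x)>0$. For the quantum relative entropy, evaluating the logarithms block by block gives \eqref{eq:ds} with equality. Each $Q$ is additive over blocks and homogeneous of degrees $\alpha$ and $1-\alpha$ in its two arguments, so that
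\begin{equation*}
Q(\kappa\Vert\lambda)=\sum_xp(x)\left(\frac{p(x)}{q(x)}\right)^{\alpha-1}Q(\kappa_x\Vert\lambda_x).
\end{equation*}
Applying the concave function $\frac{1}{\alpha-1}\log_2$ yields \eqref{eq:ds}.

For the logarithmic negativity, define
\begin{equation*}
\bD(\omega\Vert\tau)\coloneqq
\begin{cases}
-\log_2c&\text{if }\tau=c\,\omega\text{ with }c>0,\\
+\infty&\text{otherwise.}
\end{cases}
\end{equation*}
Data processing holds because channels are linear. The left side of \eqref{eq:ds} is finite only if $\lambda=c\kappa$ with $c>0$. In that case, $p(x)>0$ implies $q(x)>0$ and
\begin{equation*}
\bD(\kappa_x\Vert\lambda_x)=-\log_2c-\log_2\frac{p(x)}{q(x)},
\end{equation*}
so \eqref{eq:ds} holds with equality. Finally, $\sigma=\rho$ is the only state at which the objective function in \eqref{eq:rains} is finite, and hence $\bR(\rho)=\log_2\Vert\rho\Vert_\Gamma$. \hfill$\square$

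\end{document}
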